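# SHELF: A cut-set data-rate theorem for networks with random link rates, based on incremental eigenvector sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback loops are increasingly closed over wireless networks, where each sensor sees only part of the plant and the capacity of each link changes at random. We determine exactly when a linear plant with unbounded noise can be stabilized in the $\eta$-th moment over such a network. The topology and the sensors are arbitrary. The link rates are i.i.d. or Markov in time, may be dependent across links, and become known to the nodes after each step. The criterion consists of one inequality for every cut and every dimension. Sufficiency is proved with SHELF, an algorithm in which each sensor incrementally describes the state along the leading eigenvector of its local uncertainty, while the controller broadcasts one bit per block of steps. For constant rates, the result removes the structural assumptions of the known multi-sensor data-rate theorems.

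## 1. Introduction

As sensing moves to small wireless devices, more and more control systems depend on a shared network. The first question about such a system is whether the network can keep an unstable plant bounded at all. For one sensor and one link of constant rate, the answer is the data-rate theorem: the rate must exceed the sum of the logarithms of the moduli of the unstable eigenvalues (Nair and Evans, 2004).

A wireless network differs from this model in three ways. The sensors have partial and overlapping views, the link rates fluctuate, and data may have to pass through relays. These features interact. Sensors with overlapping views should send different information, but they cannot divide the work in advance, because none of them knows which link will fail. To our knowledge, no exact stabilizability condition was available for finite random rates, even with two partial sensors linked directly to the controller.

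We obtain this condition with an idea from federated optimization. In the SHED algorithm of Dal Fabbro, Dey, Rossi and Schenato (2022), each *agent* sends the leading eigenvectors of its local Hessian to a *Master*, as many as its current channel allows. The Master adds up the rank-one terms. The matrices stay frozen between occasional *renewals*, and the tail of each spectrum is replaced by a scalar. Our algorithm, SHELF (SHaring Eigenvectors Locally for Feedback), applies these operations to the ellipsoid that describes the controller's uncertainty.

### 1.1 Related work

**One link with random rate.** Minero, Franceschetti, Dey and Nair (2009) found the exact mean square condition for scalar plants and i.i.d. rates. For vector plants they gave a necessary condition and a different sufficient one. Minero, Coviello and Franceschetti (2013) treated Markov rates, and Xu, Mo and Xie (2015) studied schedulers for lossy Gaussian links. Sahai and Mitter (2006) characterize stabilizability over one noisy link through an operationally defined anytime rate region.

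**Several sensors with deterministic rates.** Conditions of Slepian–Wolf type go back to Tatikonda (2003). Matveev and Savkin (2005, 2009) proved a cut-set criterion under a compatibility assumption on the unobservable subspaces, and also studied deterministic networks. Johnston and Yüksel (2014) allow unbounded noise and find the minimal total rate under an assumption on the Jordan structure. Without that assumption they obtain only sufficient conditions. Rate lower bounds for multi-sensor control were recently studied by Li, Tanaka and Kim (2026).

**Erasure networks.** When a packet carries real numbers, exact conditions are known for one sensor behind a network (Gupta, Dana, Hespanha, Murray and Hassibi, 2009) and for sensors with direct links (Gupta, Martins and Baras, 2009). One delivered packet then conveys everything its sender knows, so duplication costs nothing.

**Techniques.** Besides SHED, we use several known ideas:

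- binning (Slepian and Wolf, 1973) in its incremental form (Draper, 2004), implemented by multiplicative hashing (Knuth, 1973);
- routing by queue differences (Tassiulas and Ephremides, 1992; Awerbuch and Leighton, 1994);
- serving the largest backlog first, which is optimal for large deviations in queues (Stolyar and Ramanan, 2001);
- zooming quantizers (Brockett and Liberzon, 2000), with a variant of the error functional of Nair and Evans (2004).

Our converse follows the entropy-power method of Nair and Evans (2004) and Minero et al. (2009). See Kostina, Peres, Ranade and Sellke (2018) for general moments.

### 1.2 Contribution

For a set $J$ of agents, let $R(J)$ be the total rate of the links leaving $J$. Let $\lambda_1^J,\lambda_2^J,\dots$ be the eigenvalues of the plant, by decreasing modulus, on the subspace that no agent outside $J$ observes. For i.i.d. rates, we prove that the plant is stabilizable in the $\eta$-th moment **if and only if**

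$$
\mathbb E\Big[\big(|\lambda_1^J\cdots\lambda_m^J|\,2^{-R(J)}\big)^{\eta/m}\Big]<1\qquad\text{for all } J \text{ and } m .
$$

For Markov rates, a spectral radius replaces the expectation. With one agent and $\eta=2$, this is the necessary condition of Minero et al. (2009).

Our subject is the network case, which needs three further steps. The first is a zero-error incremental code in which overlapping sensors waste a vanishing fraction of their bits, whatever the order of transmission. The second is a pathwise cut bound for routing with priorities. The third is a geometric lemma showing that every large gap in the spectrum of the uncertainty ellipsoid identifies the set of agents able to reduce its long axes. This lemma replaces all assumptions on the Jordan structure.

### 1.3 Organization of the paper

Section 2 sets up the problem. Section 3 treats the estimation of a fixed vector, and Section 4 adds the plant dynamics. Section 5 presents the algorithm and the main theorem. Section 6 gives special cases. The converse is proved in Appendix A.

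*Notation:* Logarithms are in base 2, and $\|\cdot\|$ is the Euclidean or spectral norm. The product of the $m$ largest singular values of $X$ is $\Delta_m(X)=\|\wedge^mX\|$, with $\Delta_0=1$. For a vector $r$ indexed by agents, $r(T)=\sum_{i\in T}r_i$. The indicator vector of $T$ is $1_T$. The letter $c$ denotes positive constants that depend only on the model, while $C$ may also depend on the design parameters. Terms $o(N)$ are uniform over all states and realizations.

## 2. Problem formulation

Agents $1,\dots,M$ observe a plant with state $x_t\in\mathbb R^n$:

$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t^{(i)}=C_ix_t+\nu_t^{(i)} .
$$

An agent with $C_i=0$ is a pure relay, and we write $\mathcal A=\{i:C_i\ne0\}$. The Master is node $0$.

In step $t$, each agent reads its measurement and offers a bit string on each outgoing link. The link from agent $i$ to node $j$ delivers exactly the first $R_t(i,j)\in\{0,1,2,\dots\}$ bits. Absent links have rate zero. All nodes then learn the rate matrix $R_t$. Finally, the Master chooses $u_t$ and may broadcast a message to the agents. Every decision is a causal function of what the deciding node has seen.

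Fix $\eta>0$. The plant is *$\eta$-stabilizable* if some strategy achieves $\sup_t\mathbb E\|x_t\|^\eta<\infty$.

**Assumption 1.** The pair $(A,B)$ is controllable. The vectors $x_0$, $w_t$ and $\nu_t=(\nu_t^{(i)})_i$ are mutually independent and independent of the rate process. Their $p$-th moments are uniformly bounded for some $p>\eta$. The differential entropies satisfy $\inf_t h(w_t)>-\infty$.

**Assumption 2.** The matrices $R_t$ are either i.i.d. or a function of the state of a stationary irreducible finite Markov chain.

### 2.1 A Lyapunov exponent for each cut

Let $\mathcal N_i$ be the unobservable subspace of $(C_i,A)$, and let $O_i$ be the orthogonal projector onto $\mathcal N_i^\perp$. For $J\subseteq\{1,\dots,M\}$, define

$$
R_t(J)=\sum_{i\in J,\ j\notin J}R_t(i,j),\qquad \mathcal L_J=\bigcap_{1\le i\le M,\ i\notin J}\mathcal N_i .
$$

The sum includes $j=0$, and an empty intersection is $\mathbb R^n$. The subspace $\mathcal L_J$ is $A$-invariant and grows with $J$. Let $\Pi_J$ be its orthogonal projector. For $1\le m\le\dim\mathcal L_J$, let $\Lambda(J,m)$ be the product of the $m$ largest moduli of eigenvalues of $A$ on $\mathcal L_J$, counted with multiplicity.

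For i.i.d. rates, put $\beta(J,m)=\mathbb E\,2^{-\eta R_t(J)/m}$. For Markov rates, let $\beta(J,m)$ be the spectral radius of the transition matrix multiplied by the diagonal matrix of the values $2^{-\eta R(J)/m}$. In both cases,

$$
c^{-1}\beta(J,m)^k\le \mathbb E\big[2^{-\eta(R_t(J)+\dots+R_{t+k-1}(J))/m}\,\big|\,\text{past before }t\big]\le c\,\beta(J,m)^k. \tag{1}
$$

In the Markov case, this follows by comparing the all-ones vector with the positive Perron vector. We define

$$
a(J,m)=\Lambda(J,m)^{\eta/m}\beta(J,m),\qquad a_*=\max_{J,m}a(J,m).
$$

Our goal is to prove that stabilizability is equivalent to $a_*<1$.

### 2.2 The algorithm in a nutshell

Time is divided into blocks of $N$ steps. All nodes share an ellipsoid that is meant to contain the state at the start of the block. Each agent projects it onto the subspace it observes and takes the leading eigenvector of the projection. During the block, it describes the state along this direction at finer and finer resolutions. Agents with larger local uncertainty get priority in the network. At the end of the block, the Master cancels its estimate through the input, and all nodes renew the ellipsoid.

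In Sections 3–5 we assume $a_*<1$ when constructing the algorithm. We may also assume $\sum_{i,j}R_t(i,j)\le\bar R$ for an integer $\bar R\ge1$. Indeed, truncating i.i.d. rates at a high level preserves $a_*<1$ by dominated convergence. Finally, we assume that $A$ is not nilpotent, since otherwise the zero input stabilizes the plant.

## 3. Static estimation

For large $N$, set

$$
H=\lceil N^{1/4}\rceil,\quad Q=MnH,\quad \ell=\lceil N^{1/3}\rceil,\quad b=\lceil N^{1/2}\rceil,\quad \bar g=\Big\lfloor\frac{\bar RN+Q}{b}\Big\rfloor,\quad \tau=2^{-b\bar g}.
$$

In this section, each agent $i\in\mathcal A$ has a public unit vector $d_i\in\mathbb R^n$ and a private scalar $z_i$. A pair $(e,z)$ is *admissible* if $\|e\|\le1$ and $|z_i-d_i^\top e|\le\tau$ for all $i\in\mathcal A$. The Master wants to estimate $e$.

### 3.1 Incremental sharing

The agents release bits one at a time, in a public order that does not depend on $z$. For now we assume only the following property.

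**(P)** At most $\bar RN+Q$ bits are released. All but at most $Q$ of them reach the Master, which knows the origin and position of each bit it receives.

For a vector $g$ of nonnegative integer *levels*, define

$$
F(g)=I+\sum_{i\in\mathcal A}(4^{bg_i}-1)\,d_id_i^\top,\qquad f(g)=\tfrac12\log\det F(g).
$$

The matrix $F(g)$ is the Hessian of a least squares problem for $e$ in which $d_i^\top e$ is known to accuracy about $2^{-bg_i}$. We write $g_J$ for $g$ with the entries outside $J$ set to zero. The *level-$k$ index* of agent $i$ is $\lfloor2^{bk}z_i\rfloor$.

**Encoding.** Agent $i$ first releases $Q+1$ copies of a *flag*, equal to 1 if $|z_i|>2$ and to 0 otherwise. It then releases successive binary digits of

$$
\alpha_i\big\lfloor2^{b(g_i+1)}z_i\big\rfloor \bmod 1,
$$

where $\alpha_i\in[0,1)$ is public. Let $r_i$ count the digits released for the current index. Initially $g=r=0$. A nonempty set $T\subseteq\mathcal A$ is *ready* if

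$$
r(T)\ge f(g+1_T)-f(g)+\ell|T|.
$$

After each released bit, and for as long as a ready set exists, an inclusion-minimal ready set $T$ is chosen by a fixed rule and *closed*. This means that each $i\in T$ raises $g_i$ by one, resets $r_i$ to zero, and starts on its next index. The counters do not depend on $z$, so every node can compute them.

**Decoding.** At the end, the Master picks an admissible pair $(\hat e,\hat z)$ that reproduces all received digits of closed indices. If there is none, it sets $\hat e=0$.

**Lemma 1.** *Under (P), the following hold.*

1. *At all times, $g_i\le\bar g$ and $r_i\le b+\ell+1$.*
2. *Just before $T$ is closed, every nonempty $T'\subseteq T$ satisfies*
$$
r(T')\ge f(g+1_T)-f(g+1_{T\setminus T'})+\ell. \tag{2}
$$
3. *If agent $i$ releases $s_i$ bits in total, the final levels satisfy $f(g_J)\ge s(J)-o(N)$ for every $J\subseteq\mathcal A$.*

*Proof.* We use *diminishing returns*: for $D\succeq0$, the difference $\log\det(X+D)-\log\det X$ is nonincreasing in $X\succ0$. We first show that, at all times and for all $U\subseteq\mathcal A$,

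$$
r(U)\le f(g+1_U)-f(g)+\ell|U|+1. \tag{3}
$$

This holds right after a bit is released, because no set was ready before. Suppose that (3) holds and $T$ is about to be closed. Subtracting the readiness inequality for $T$ from (3) for $T\cup U$ gives

$$
r(U\setminus T)\le f(g+1_T+1_{U\setminus T})-f(g+1_T)+\ell|U\setminus T|+1.
$$

Since $f$ is monotone, (3) holds after the closing.

Each closing consumes at least as many digits as it adds to $f$. Thus $bg_i\le f(g)\le\bar RN+Q$. Diminishing returns gives $f(g+1_{\{i\}})-f(g)\le b$, so (3) bounds $r_i$. This proves part 1.

By minimality, $T\setminus T'$ is empty or not ready. Hence $r(T\setminus T')\le f(g+1_{T\setminus T'})-f(g)+\ell|T\setminus T'|$. Subtracting this from the readiness inequality for $T$ proves part 2.

At a closing of $T$, inequality (3) and diminishing returns give

$$
r(T\cap J)\le f(g_J+1_{T\cap J})-f(g_J)+M\ell+1.
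$$

There are at most $M\bar g$ closings, and the differences of $f$ telescope. Adding the flags and the digits still pending,

$$
s(J)\le f(g_J)+M\bar g(M\ell+1)+M(Q+b+\ell+2)=f(g_J)+O(N^{5/6}).\qquad\blacksquare
$$

**Lemma 2.** *Let $c_1=\sqrt{4+9M}$. If $N$ exceeds a constant that depends only on the model, then for any $(d_i)$ there are multipliers $(\alpha_i)$ with the following property. For every admissible $(e,z)$ and every execution satisfying (P),*

$$
\|F(g)^{1/2}(e-\hat e)\|\le c_1 .
$$

*Proof.* The true pair reproduces the received digits, so the Master finds some admissible $(\hat e,\hat z)$. Put $\tilde e=e-\hat e$. Say that the pairs *agree at $g$* if their level-$g_i$ indices coincide whenever $g_i\ge1$. In that case $\|\tilde e\|\le2$, and $|d_i^\top\tilde e|\le3\cdot2^{-bg_i}$ whenever $g_i\ge1$. Therefore

$$
\tilde e^\top F(g)\tilde e\le c_1^2. \tag{4}
$$

It suffices to choose the multipliers so that every closing preserves agreement.

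Suppose that agreement is first lost when $T$ is closed with counters $(g,r)$. Let $T'\neq\emptyset$ be the set of agents in $T$ whose new indices differ, and let $k_i\ne0$, $i\in T'$, be the differences. The pairs agree at $g'=g+1_{T\setminus T'}$. Let $D$ be the matrix with rows $2^{b(g_i+1)}d_i^\top$, $i\in T'$. By admissibility and (4), the vector $k$ belongs to

$$
\mathcal D=\big\{k\in(\mathbb Z\setminus\{0\})^{T'}:\ \|k-Dy\|_\infty\le3\ \text{ for some } y \text{ with } y^\top F(g')y\le c_1^2\big\}.
$$

The unit cubes centred at the points of $\mathcal D$ have disjoint interiors. They lie in the image of a ball of radius $c$ under the matrix $[\,DF(g')^{-1/2}\ \ I\,]$. Since $F(g')+D^\top D\preceq\frac43F(g+1_T)$, comparing volumes gives

$$
|\mathcal D|\le c\left(\frac{\det(F(g')+D^\top D)}{\det F(g')}\right)^{1/2}\le c\,2^{f(g+1_T)-f(g')}. \tag{5}
$$

For $i\in T'$, the first $r_i$ digits produced by the two indices differ in at most $Q$ places. So, modulo 1, the number $\alpha_ik_i$ is within $2^{-r_i}$ of a sum of at most $Q$ terms $\pm2^{-j}$ with $1\le j\le r_i$. These points form a set $\mathcal B(r_i)$ of measure at most $(2r_i+1)^Q2^{1-r_i}$.

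Now draw the $\alpha_i$ independently and uniformly. Fix a tuple $(g,r,T,T')$ that satisfies (2) and the bounds in Lemma 1(1). For each $k\in\mathcal D$, the numbers $\alpha_ik_i$ are independent and uniform modulo 1. By (2) and (5), the probability that some $k\in\mathcal D$ has $\alpha_ik_i\in\mathcal B(r_i)$ for all $i\in T'$ is at most $2^{-\ell+O(Q\log N)}$.

The number of tuples is polynomial in $N$, and $Q\log N=o(\ell)$. For large $N$, some choice of multipliers therefore avoids all these events. $\blacksquare$

By the two lemmas, almost every released bit halves the volume of the Master's ellipsoid, even if several agents observe the same direction.

### 3.2 Routing with priorities

Let $J_1\subseteq\dots\subseteq J_n=\mathcal A$ be public priority classes. Give agent $i\in\mathcal A$ the *height* $(n+1-m)H$, where $m$ is the first index with $i\in J_m$. Relays have height zero. Each agent keeps a queue of $q_i$ bits, initially empty, and $q_0=0$ always. Put $\Delta=M\bar R$. The following step is repeated $N-2n$ times.

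1. In order of their numbers, agents whose queue is below their height release bits of their own until it reaches that height.
2. A link $(i,j)$ is *active* if $q_i\ge q_j+\Delta$. Each agent offers disjoint groups of $\bar R$ queued bits on its active links, by a fixed rule. Delivered bits move to the receiver. Inactive links carry padding.

No queue exceeds $nH$, because a node that receives bits had at most $nH-\Delta$ of them. So at most $Q$ bits remain in the network, while at most $\bar RN$ reach the Master. The route of every bit is determined by the public rates. Hence (P) holds.

**Lemma 3.** *For each $m$ and each realization of the rates, there are sets of agents $K_t\supseteq J_m$ that change at most $cN^{3/4}$ times and satisfy*

$$
s(J_m)\ge\sum_tR_t(K_t)-cN^{3/4}.
$$

*Proof.* Let $q_i(t)$ be the queue lengths after part 1 of step $t$. Consider the $H$ half-integers $\theta$ between $(n-m)H$ and $(n+1-m)H$. Call step $t$ *bad* for $\theta$ if $|q_i(t)-\theta|<\Delta$ for some node $i$. A step is bad for at most $2\Delta(M+1)$ thresholds. We can therefore fix a $\theta$ with at most $cN/H$ bad steps.

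Let $K_t=\{i:q_i(t)>\theta\}$. Agents in $J_m$ have height above $\theta$, and all others have height below $\theta$. In particular, $K_t\supseteq J_m$. In a step that is not bad, all links leaving $K_t$ are active, no link entering $K_t$ is active, and no queue crosses $\theta$. It follows that $K_{t+1}=K_t$.

Consider $\sum_i(q_i-\theta)^+$, which starts at zero and stays nonnegative. Released bits raise it by at most $s(J_m)$ in total. The transfers of a step that is not bad lower it by exactly $R_t(K_t)$. Those of a bad step raise it by at most $\bar R\le2\bar R-R_t(K_t)$. Summing over $t$ proves the claim. $\blacksquare$

## 4. From static estimation to an unstable plant

We now choose the directions and the priorities. Let $S\succ0$ have eigenvalues $\sigma_1\ge\dots\ge\sigma_n$, and put $\sigma_{n+1}=0$. The matrix $S$ represents the ellipsoid $\{Se:\|e\|\le1\}$.

### 4.1 Local eigenvectors and spectral gaps

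Let $\mu_i=\|O_iS\|$. For $i\in\mathcal A$, let $v_i$ be a leading unit eigenvector of the local matrix $O_iS^2O_i$. Then $O_iv_i=v_i$ and $\|Sv_i\|=\mu_i$. We run the procedure of Section 3 with

$$
d_i=\frac{Sv_i}{\mu_i},\qquad J_m=\big\{i:\mu_i>\sqrt{\sigma_m\sigma_{m+1}}\big\}. \tag{6}
$$

In the original coordinates, the Master's Hessian becomes

$$
S^{-1}F(g)S^{-1}=S^{-2}+\sum_{i\in\mathcal A}\frac{4^{bg_i}-1}{\mu_i^2}\,v_iv_i^\top .
$$

Thus each agent adds its leading eigenvector, with a weight set by what the network delivered. After $N$ steps of the dynamics, the refined ellipsoid is the image of the unit ball under $A^NSF(g)^{-1/2}$.

**Lemma 4.** *Fix $m$, and write $J=J_m$ and $\epsilon=\sqrt{\sigma_{m+1}/\sigma_m}$. There is a constant $C_N$, depending only on $N$ and the model, such that*

$$
\Delta_m\big(A^NSF(g)^{-1/2}\big)\le\Delta_m(S)\Big(\Delta_m(A^N\Pi_J)\,2^{-f(g_J)}+C_N\epsilon\Big).
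$$

*Proof.* Since $F(g)\succeq F:=F(g_J)$, it suffices to prove the bound with $F$ in place of $F(g)$. Let $P$ be the orthogonal projector onto the $m$ leading eigenvectors of $S$. The eigenvalues of $\wedge^mS$ are the products of $m$ eigenvalues of $S$, so

$$
\|\wedge^mS-\Delta_m(S)\wedge^mP\|\le\epsilon^2\Delta_m(S).
$$

Using $F\succeq I$ and $P^2=P$, we obtain

$$
\Delta_m(A^NSF^{-1/2})\le\Delta_m(S)\Big(\Delta_m(A^NP)\,\Delta_m(PF^{-1/2})+\epsilon^2\|A^N\|^m\Big). \tag{7}
$$

We bound the two factors separately. We use that $\Delta_m$ is Lipschitz on bounded sets, and that $F^{-1/2}$ and $\det F^{-1/2}$ are Lipschitz on bounded subsets of $\{F\succeq I\}$.

For $i\notin J$, we have $\|O_iP\|\le\|O_iS\|\,\|S^{-1}P\|=\mu_i/\sigma_m\le\epsilon$. The seminorms $\sum_{i\notin J}\|O_iy\|$ and $\|(I-\Pi_J)y\|$ have the same kernel $\mathcal L_J$, so they are equivalent. Hence $\|P-\Pi_JP\|\le c\epsilon$, and

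$$
\Delta_m(A^NP)\le\Delta_m(A^N\Pi_J)+C_N\epsilon.
$$

For $i\in J$, we have $\|(I-P)d_i\|\le\sigma_{m+1}/\mu_i\le\epsilon$. Let $\tilde F$ be obtained from $F$ by replacing each $d_i$ with $Pd_i$. Since $g_i\le\bar g$, we have $\|F-\tilde F\|\le C_N\epsilon$. The matrix $\tilde F$ preserves the range of $P$ and is the identity on its orthogonal complement. Therefore $\Delta_m(P\tilde F^{-1/2})=\det\tilde F^{-1/2}$, and

$$
\Delta_m(PF^{-1/2})\le2^{-f(g_J)}+C_N\epsilon.
$$

Substituting both bounds into (7) and enlarging $C_N$ completes the proof. $\blacksquare$

### 4.2 A Lyapunov function for the ellipsoid

Lemma 4 is useful only where the spectrum has a large gap. For $\kappa\ge1$, define

$$
\Gamma(X)=\max_{1\le m\le n}\kappa^m\Delta_m(X)^{1/m}.
$$

The weights $\kappa^m$ force such a gap at every index that nearly attains the maximum. Note that $\|X\|\le\Gamma(X)\le\kappa^n\|X\|$.

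**Lemma 5.** *Let*

$$
G=2^{-N}+\sum_{m=1}^n\Big(\Delta_m(A^N\Pi_{J_m})\,2^{-f(g_{J_m})}\Big)^{1/m}.
$$

1. *For each $N$ there is a $\kappa$ such that $\Gamma(A^NSF(g)^{-1/2})\le G\,\Gamma(S)$ for all $S\succ0$ and all realizations.*
2. *If $S$ is determined by the past before the block, then $\mathbb E[G^\eta\mid\text{past}]\to0$ as $N\to\infty$, uniformly in $S$ and in the past.*

*Proof.* For part 1, put $L=2^N\max\{1,\|A^N\|\}$ and choose $\kappa$ with $C_NL^n/\kappa\le2^{-Nn}$. Write $\Gamma=\Gamma(S)$ and fix $m$.

If $\kappa^m\Delta_m(S)^{1/m}\le\Gamma/L$, the $m$-th term of $\Gamma(A^NSF(g)^{-1/2})$ is at most $\|A^N\|\Gamma/L\le2^{-N}\Gamma$.

Otherwise $\Delta_m(S)>(\Gamma/L)^m\kappa^{-m^2}$, while $\Delta_j(S)\le\Gamma^j\kappa^{-j^2}$ for all $j$. For $m<n$, this gives

$$
\frac{\sigma_{m+1}}{\sigma_m}=\frac{\Delta_{m+1}(S)\,\Delta_{m-1}(S)}{\Delta_m(S)^2}\le\frac{L^{2m}}{\kappa^2}.
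$$

For $m=n$, the ratio $\sigma_{m+1}/\sigma_m$ is zero. In both cases $C_N\epsilon\le2^{-Nn}$ in Lemma 4. Taking $m$-th roots shows that the $m$-th term is at most $G\Gamma$.

For part 2, fix $m$. The $m$-th summand of $G$ vanishes if $\dim\mathcal L_{J_m}<m$. Otherwise, let $\Lambda=\Lambda(J_m,m)$. This is the spectral radius of the $m$-th exterior power of $A$ restricted to $\mathcal L_{J_m}$. Hence $\Delta_m(A^N\Pi_{J_m})\le2^{o(N)}\Lambda^N$ for large $N$. Lemmas 1 and 3 give

$$
f(g_{J_m})\ge\sum_tR_t(K_t)-o(N)
$$

for some sequence $K_t\supseteq J_m$ with $O(N^{3/4})$ changes. There are $2^{o(N)}$ such sequences. For each fixed sequence, applying (1) to its constant stretches gives

$$
\mathbb E\big[2^{-\eta\sum_tR_t(K_t)/m}\mid\text{past}\big]\le2^{o(N)}\prod_t\beta(K_t,m).
$$

Since $\mathcal L_{K_t}\supseteq\mathcal L_{J_m}$, we have $\Lambda^{\eta/m}\beta(K_t,m)\le a(K_t,m)\le a_*$. Summing over the sequences, the conditional $\eta$-th moment of the $m$-th summand is at most $2^{o(N)}a_*^{N-2n}$. This tends to zero. $\blacksquare$

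### 4.3 Renewals

Noise would escape from an ellipsoid with a very short axis. We prevent this by flattening the tail of the spectrum, as in SHED. Let $X\ne0$ have singular values $\lambda_1\ge\dots\ge\lambda_n$ and left singular vectors $p_1,\dots,p_n$. Put $\delta=\kappa^{-n^2}$ and $\rho=\delta\lambda_1$, and define

$$
\operatorname{ren}(X)=\gamma\Big(\sum_{j:\ \lambda_j>\rho}(\lambda_j-\rho)\,p_jp_j^\top+\rho I\Big),\qquad \gamma=\max\{1,1/\lambda_1\}.
$$

**Lemma 6.** *The matrix $S^+=\operatorname{ren}(X)$ satisfies*

$$
\|S^+\|=\max\{1,\|X\|\},\quad S^+\succeq\delta\|S^+\|I,\quad \|(S^+)^{-1}X\|\le1/\gamma,\quad \Gamma(S^+)=\gamma\,\Gamma(X).
$$

*Proof.* The eigenvalues of $S^+$ are $\gamma\max\{\lambda_j,\rho\}$, which gives the first three claims. If $\lambda_m\ge\rho$, the $m$-th terms of $\Gamma(S^+/\gamma)$ and $\Gamma(X)$ are equal. Otherwise, both are at most $\kappa^m\delta^{1/m}\lambda_1\le\lambda_1$, which does not exceed the first term. $\blacksquare$

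## 5. Stabilization with unbounded noise

With unbounded noise, the state sometimes leaves the ellipsoid. The Master may then decode incorrectly without any node noticing. The flags and a zoom factor $Z$ handle this case.

**Algorithm 1 (SHELF).** Start with $S=I$. In each block of $N$ steps, with initial state $x$, do the following.

1. *Sensing ($n$ steps, zero input).* Agent $i\in\mathcal A$ applies the pseudo-inverse of its observability matrix to its measurements. It obtains $O_ix+\tilde\nu_i$, where $\tilde\nu_i$ is linear in the noise of the block. It sets $z_i=v_i^\top(O_ix+\tilde\nu_i)/\mu_i$.
2. *Sharing ($N-2n$ steps, zero input).* Run the procedure of Section 3 with the choices (6) and the multipliers of Lemma 2.
3. *Broadcast.* The Master announces with one bit whether it received a flag equal to 1. We call this event an *alarm*.
   - Without an alarm, $\hat x=S\hat e$ and $X=2c_1A^NSF(g)^{-1/2}$.
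   - With an alarm, $\hat x=0$ and $X=2ZA^NS$.
4. *Actuation ($n$ steps).* Using controllability, the Master applies inputs, linear in $\hat x$, that make the next block start at $x^+=A^N(x-\hat x)+W$. Here $W$ is the accumulated process noise.
5. *Renewal.* Every node empties its queue and replaces $S$ with $S^+=\operatorname{ren}(X)$.

The matrix $S$ is a function of past rates and alarms. It is therefore public, and it takes only countably many values. Eigenvectors and multipliers are fixed in advance for each value.

The parameters are chosen in the following order. First take $N$ so large that Lemma 2 applies and

$$
2^p(2c_1)^\eta\,\mathbb E[G^\eta\mid\text{past}]\le\tfrac14. \tag{8}
$$

Take $\kappa$ from Lemma 5, and put $\chi_0=1+3M2^{b\bar g}$. Finally, take $Z\ge\chi_0$ and then $Y\ge1$ so that

$$
2^p\big(2Z\|A^N\|\big)^\eta(\chi_0/Z)^p\le\tfrac14,\qquad \big(2Z\|A^N\|\big)^\eta\le Y/4. \tag{9}
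$$

The first inequality can be met because $p>\eta$.

Let $e=S^{-1}x$ and $\chi=\|e\|$. We track

$$
V=\Gamma(S)^\eta\,\Psi(\chi),\qquad 
\Psi(\chi)=\begin{cases}1,&\chi\le1,\\ Y\max\{1,\chi/\chi_0\}^p,&\chi>1.\end{cases}
$$

The jump of $\Psi$ at 1 pays in advance for one zoom. Its flat part absorbs undetected decoding errors.

**Lemma 7.** *Let $\omega$ be the sum of the norms of all noise vectors in the block, and let $V^+$ be the value of $V$ at the start of the next block. For every realization,*

$$
V^+\le\Big(2^p(2c_1G)^\eta+\tfrac14\Big)V+C(1+\omega^p).
$$

*Proof.* Let $\sigma=\|S\|$. By Lemma 6, $\sigma\ge1$ and $S\succeq\delta\sigma I$. Since $A^N\ne0$ and $I\preceq F(g)\preceq CI$, both $\|X\|$ and $\|S^+\|$ lie between $\sigma/C$ and $C\sigma$. Consequently,

$$
|z_i-d_i^\top e|\le C\omega/\sigma,\qquad \|(S^+)^{-1}W\|\le C\omega/\sigma .
$$

Call the block *quiet* if the first quantity is at most $\tau$ for all $i\in\mathcal A$ and the second is at most $1/2$. In a block that is not quiet, $\sigma\le C\omega$.

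We have $x^+=Xe'+W$, where $e'=F(g)^{1/2}(e-\hat e)/(2c_1)$ without an alarm and $e'=e/(2Z)$ with an alarm. Lemma 6 gives

$$
\chi^+\le\|e'\|/\gamma+\|(S^+)^{-1}W\|. \tag{10}
$$

Suppose that there is no alarm. By (2), an agent with $g_i\ge1$ has released some digits, and hence all $Q+1$ copies of its flag. At least one copy arrived, so $|z_i|\le2$. As $\|\hat e\|\le1$,

$$
\|F(g)^{1/2}(e-\hat e)\|\le\|e-\hat e\|+2^{b\bar g}\sum_{i:\,g_i\ge1}|d_i^\top(e-\hat e)|\le\chi+\chi_0+C\omega/\sigma.
$$

In all cases, therefore, $\chi^+\le E/\gamma+C\omega/\sigma$. Here $E=\max\{\chi,\chi_0\}$ without an alarm and $E=\chi/(2Z)$ with an alarm. It follows that

$$
V^+\le2^pY\,\Gamma(S^+)^\eta\max\Big\{1,\ \frac{E}{\gamma\chi_0},\ \frac{C\omega}{\sigma}\Big\}^p.
$$

We treat the three entries of the maximum in turn. For the first, either $\gamma=1$ and $\Gamma(S^+)=\Gamma(X)$, or $\Gamma(S^+)\le\kappa^n$. For the second, $\Gamma(S^+)^\eta\gamma^{-p}\le\Gamma(X)^\eta$. For the third, $\Gamma(S^+)^\eta\sigma^{-p}\le C$. Hence

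$$
V^+\le2^pY\,\Gamma(X)^\eta\max\{1,E/\chi_0\}^p+C(1+\omega^p). \tag{11}
$$

The same alternative for $\gamma$ also gives

$$
V^+\le\Gamma(X)^\eta+C\qquad\text{if }\chi^+\le1. \tag{12}
$$

Without an alarm, $\Gamma(X)\le2c_1G\,\Gamma(S)$ by Lemma 5. With an alarm, $\Gamma(X)\le2Z\|A^N\|\,\Gamma(S)$. The following cases are exhaustive.

- *Not quiet, $\chi\le Z$.* By (11), $V^+\le C\sigma^\eta+C(1+\omega^p)\le C(1+\omega^p)$.
- *Quiet, $\chi\le1$.* The pair $(e,z)$ is admissible, so there is no alarm. Lemma 2 gives $\|e'\|\le1/2$. By (10) and (12), $V^+\le(2c_1G)^\eta V+C$.
- *No alarm, $\chi>1$.* Here $Y\max\{1,E/\chi_0\}^p=\Psi(\chi)$. The first term in (11) is at most $2^p(2c_1G)^\eta V$.
- *Alarm, quiet, $1<\chi\le Z$.* By (10), $\chi^+\le1$. Since $V\ge Y\Gamma(S)^\eta$, (12) and (9) give $V^+\le V/4+C$.
- *Alarm, $\chi>Z$.* Here $\max\{1,E/\chi_0\}\le\chi/Z$ and $V=Y\Gamma(S)^\eta(\chi/\chi_0)^p$. By (9), the first term in (11) is at most $V/4$. $\blacksquare$

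We can now state the main result.

**Theorem 8.** *Under Assumptions 1 and 2, the plant is $\eta$-stabilizable if and only if*

$$
\Lambda(J,m)^{\eta/m}\,\beta(J,m)<1\qquad\text{for all } J\subseteq\{1,\dots,M\}\text{ and }1\le m\le\dim\mathcal L_J .
$$

*If the condition holds, SHELF stabilizes the plant for every sufficiently large $N$, with one broadcast bit per $N$ steps. If it fails, no strategy does, even with unlimited broadcast and advance knowledge of all rates.*

*Proof.* Suppose that $a_*<1$. Let $V_k$ be the value of $V$ at the start of block $k$. The factor $G$ depends only on $S$ and on the rates in the block, and the rates are independent of the noise. Lemma 7 and (8) therefore give

$$
\mathbb EV_{k+1}\le\tfrac12\,\mathbb EV_k+C.
$$

Since $\mathbb E\|x_0\|^p<\infty$, we have $\mathbb EV_0<\infty$, and so $\sup_k\mathbb EV_k<\infty$. At the start of a block, $\sigma^\eta\le V$ and $\|x\|^\eta\le(\sigma\chi)^\eta\le\chi_0^\eta V$. Inside the block, $\|x_t\|\le C(\|x\|+\sigma+\omega)$, because $\|\hat x\|\le\sigma$. This proves sufficiency. Necessity is proved in Appendix A. $\blacksquare$

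**Remark.** If $x_0$ and the noise have known bounds, a change of units makes every block quiet and gives $\chi\le1$ initially. Then $\chi\le1$ in every block and no alarm occurs, so the broadcast is not needed.

## 6. Special cases

### 6.1 Deterministic rates

For an $A$-invariant subspace $\mathcal L$, let $\mathcal H(\mathcal L)$ be the sum of $\log|\lambda|$ over the eigenvalues of $A$ on $\mathcal L$ with $|\lambda|\ge1$. A periodic rate schedule with a uniform initial phase satisfies Assumption 2, so all rational average rates are covered.

**Corollary 9.** *With constant or periodic rates, the plant is $\eta$-stabilizable if and only if $\mathcal H(\mathcal L_J)<\mathbb ER_t(J)$ for every $J$ such that $\mathcal L_J$ carries an eigenvalue of modulus at least one. If the sensors are jointly detectable and linked directly to the Master, the infimum of the total average rate is $\mathcal H(\mathbb R^n)$.*

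*Proof.* Here $\beta(J,m)=2^{-\eta\mathbb ER_t(J)/m}$, so the first claim follows from Theorem 8. Taking $J=\{1,\dots,M\}$ gives the lower bound in the second claim.

For the upper bound, let $\mathcal F_0=\mathbb R^n$ and $\mathcal F_i=\mathcal N_1\cap\dots\cap\mathcal N_i$. Give agent $i$ an average rate slightly above $\mathcal H(\mathcal F_{i-1})-\mathcal H(\mathcal F_i)$. Detectability settles the case $J=\emptyset$, and it also gives

$$
\mathcal H(\mathcal L_J)=\sum_{i=1}^M\big[\mathcal H(\mathcal L_J\cap\mathcal F_{i-1})-\mathcal H(\mathcal L_J\cap\mathcal F_i)\big].
$$

The terms with $i\notin J$ vanish. Each other term is less than the rate of agent $i$, because $(\mathcal L_J\cap\mathcal F_{i-1})/(\mathcal L_J\cap\mathcal F_i)$ embeds as an invariant subspace of $\mathcal F_{i-1}/\mathcal F_i$. $\blacksquare$

Thus the minimal total rate found by Johnston and Yüksel (2014) suffices for moment stability under every Jordan structure.

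### 6.2 Erasure networks

Suppose that the rates are i.i.d. in time and each link delivers either $r$ bits or none. Let $\pi_J$ be the probability that all links leaving $J$ fail together. Then $\pi_J\le\beta(J,m)\le\pi_J+2^{-\eta r/m}$. By Theorem 8, some finite packet size suffices exactly when $\pi_J\Lambda(J,1)^\eta<1$ for all $J$ with $\mathcal L_J\ne\{0\}$. This has the form of the known conditions for real-valued packets. The theorem also determines the smallest such size.

As an example, take $A=\lambda I_2$, $B=I_2$ and $\eta=2$. Three agents observe the first coordinate, the second coordinate and their sum. No agent observes the whole eigenspace, and no basis is adapted to all three. Let each agent have a direct link that carries two bits and fails independently with probability $\varepsilon$. The plant is mean square stabilizable if and only if

$$
|\lambda|<\min\left\{\frac{16}{1+15\varepsilon},\ \frac{8}{(1+3\varepsilon)^{3/2}}\right\}.
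$$

The first bound comes from a pair of agents with $m=1$, and the second from all three agents with $m=2$. The second is the active one at $\varepsilon=0$, and the first at $\varepsilon=1/3$.

## 7. Conclusions

We have shown that cut-set inequalities, one for each cut and dimension, characterize moment stabilizability over networks with random link rates. The boundary is reached by letting each agent refine the leading eigenvector of its local uncertainty, without assigning modes of the plant to sensors.

The result concerns the stability threshold only. The blocks are long, the constants are large, and the decoder is an exhaustive search. Efficient codes, bounds on the control cost, several controllers, and networks whose nodes know only their own link rates are left for future work.

## Appendix A. Proof of necessity in Theorem 8

For a random vector $Y\in\mathbb R^m$ with a finite $\eta$-th moment, let $\mathsf N(Y|U)=2^{2h(Y|U)/m}$. It is zero when the entropy is $-\infty$. We use three standard facts (Cover and Thomas, 2006; see also Kostina et al., 2018).

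- **(a)** $\mathsf N(Y|U)\le c\,(\mathbb E\|Y+\phi(U)\|^\eta)^{2/\eta}$ for every measurable $\phi$.
- **(b)** $\mathsf N(Y|U,\zeta)\ge2^{-2R/m}\,\mathsf N(Y|U)$ if $\zeta$ takes at most $2^R$ values.
- **(c)** $\mathsf N(Y+Y'|U)\ge\mathsf N(Y|U)+\mathsf N(Y'|U)$ if $Y$ and $Y'$ are conditionally independent given $U$.

Suppose that some strategy stabilizes the plant. Fix $J$ and $m\le\dim\mathcal L_J$, and write $\Pi=\Pi_J$ and $\Lambda=\Lambda(J,m)$. Until the last step, we condition on the entire sequence of rates.

*Reduction to the cut.* Let $\mathcal G$ consist of $x_0$, all measurement noise, all vectors $(I-\Pi)w_t$, and any random seeds of the strategy. Let $\zeta_t$ be the $R_t(J)$ bits that leave $J$ in step $t$. Define $\xi_0=0$ and $\xi_{t+1}=A\xi_t+\Pi w_t$. Then $\xi_t\in\mathcal L_J$, so $C_i\xi_t=0$ for $i\notin J$. Moreover,

$$
x_{t+1}-\xi_{t+1}=A(x_t-\xi_t)+Bu_t+(I-\Pi)w_t .
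$$

By induction, everything that the Master and the agents outside $J$ know at the end of step $t$ is a function of $(\mathcal G,\zeta_{\le t})$. The same holds for $x_{t+1}-\xi_{t+1}$.

*Entropy of the hidden noise.* Let $D$ be an $m\times n$ matrix whose rows lie in $\mathcal L_J$. We claim that

$$
\mathsf N\big(Dw_t\mid(I-\Pi)w_t\big)\ge c\det(DD^\top)^{1/m}. \tag{13}
$$

This is trivial if $D$ has rank below $m$. Otherwise, a linear change of variables reduces the claim to the case of orthonormal rows. Complete these rows to an orthonormal basis, and let $w'$ be the remaining $n-m$ coordinates of $w_t$. They determine $(I-\Pi)w_t$. The conditional entropy in (13) is therefore at least $h(w_t)-h(w')$, which is bounded below by Assumption 1 and (a).

*Recursion.* Fix $t$ and an orthonormal basis of $\mathcal L_J$. Let $E$ be a matrix whose rows are $m$ distinct basis vectors, and put

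$$
\mathsf N_k=\mathsf N\big(EA^{t-k}\xi_k\mid\mathcal G,\zeta_{<k}\big),\qquad 0\le k\le t.
$$

The noise $w_k$ is independent of $\xi_k$, $\zeta_{\le k}$ and the components of $\mathcal G$ other than $(I-\Pi)w_k$, taken jointly. Facts (b) and (c), together with (13), give

$$
\mathsf N_{k+1}\ge2^{-2R_k(J)/m}\,\mathsf N_k+c\det\big(EA^{t-1-k}\Pi(A^{t-1-k})^\top E^\top\big)^{1/m}.
$$

By (a), $\mathsf N_t\le c\,(\mathbb E[\|x_t\|^\eta\mid\text{rates}])^{2/\eta}$.

As $E$ varies, the determinants $\det(EA^k\Pi(A^k)^\top E^\top)$ are the principal $m\times m$ minors of $A^k\Pi(A^k)^\top$ on $\mathcal L_J$. Their sum is at least $\Delta_m(A^k\Pi)^2\ge\Lambda^{2k}$. Unrolling the recursion, summing over $E$ and using subadditivity of the $m$-th root, we obtain

$$
\mathbb E\big[\|x_t\|^\eta\mid\text{rates}\big]\ge c\left(\sum_{k=0}^{t-1}\Big(\Lambda^k\,2^{-R_{t-k}(J)-\dots-R_{t-1}(J)}\Big)^{2/m}\right)^{\eta/2}.
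$$

*Conclusion.* Extend the stationary rate process to negative times, and let

$$
\Theta_k=\big(\Lambda^k\,2^{-R_{-k}(J)-\dots-R_{-1}(J)}\big)^{1/m}.
$$

Stability, stationarity and monotone convergence give $\mathbb E\big(\sum_{k\ge0}\Theta_k^2\big)^{\eta/2}<\infty$. Hence $\Theta_k\to0$ almost surely, and $\mathbb E\Theta_k^\eta\to0$ by dominated convergence. By (1), $\mathbb E\Theta_k^\eta\ge c^{-1}a(J,m)^k$. Therefore $a(J,m)<1$. $\blacksquare$
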